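\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}_{n,k}}

\title[Deleting columns of a random circulant matrix]{Random Circulant Matrices: The Condition Number after Deleting Consecutive Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how fast the minimum singular value of a random circulant matrix grows when consecutive columns are deleted. The matrix has dimension $n$, and its first row consists of i.i.d.\ real random variables with zero mean, unit variance and a finite moment of some order greater than two. We delete $k=n^{\alpha+o(1)}$ consecutive columns. For $0<\alpha<5/6$, the minimum singular value has order $k^{3/10}(\log n)^{-1/10}$ and a Weibull limit law of shape $5$. This is the first of infinitely many phases, which are separated by the points $\alpha_r=1-1/(r(2r-1))$. For each $r\geq1$ and $\alpha_r<\alpha<\alpha_{r+1}$, we prove a Weibull limit law of shape $4r+1$ for the minimum singular value and a Fr\'echet limit law for the condition number. The normalizations and constants are explicit and do not depend on the distribution of the entries. We also find the polynomial growth exponent for every $0<\alpha\leq1$.
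\end{abstract}

\maketitle

\section{Introduction}

For a matrix $A$ with at least as many rows as columns, let $\sigma_{\min}(A)$ and $\sigma_{\max}(A)$ be the minimum and the maximum of $\|Ax\|_2$ over unit vectors $x$. Their ratio $\kappa(A):=\sigma_{\max}(A)/\sigma_{\min}(A)$ is the condition number of $A$. Deleting a column cannot decrease $\sigma_{\min}$, and for matrices with independent entries the gain is well understood. Rudelson and Vershynin \cite{RV} bound $\sigma_{\min}$ of an $n\times(n-k)$ matrix with independent and identically distributed (i.i.d.) standardized sub--Gaussian entries from below at the optimal order $(k+1)/\sqrt n$. Thus the gain is linear in the number $k$ of deleted columns.

Let $\mathcal C_n$ be a random circulant matrix of dimension $n$, and let $\A$ be the rectangular Toeplitz matrix formed by its first $n-k$ columns. Manrique--Mir\'on \cite{Man} arrives at $\mathcal A_{2n,n}$ through the circulant embedding of a square Toeplitz matrix. He bounds its condition number by the Cauchy Interlacing Theorem, which removes the columns one at a time and gives the chain
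\begin{equation}\label{chain}
\sigma_{\min}(\mathcal C_n)\leq\sigma_{\min}(\mathcal A_{n,1})\leq\sigma_{\min}(\mathcal A_{n,2})\leq\cdots.
\end{equation}
His argument uses only the monotonicity of this chain. Our question is how fast the chain climbs. Interlacing also bounds $\sigma_{\min}(\A)$ from above by the $(k+1)$-th smallest singular value of $\mathcal C_n$, which has order $\sqrt k$ for Gaussian entries. So the natural candidates for the answer lie between $1$ and $\sqrt k$.

The first term of \eqref{chain} is known precisely. Pan, Svadlenka and Zhao \cite{PSZ} estimate it for Gaussian entries. Barrera and Manrique--Mir\'on \cite{BM} show, under the moment condition used here, that $\sigma_{\min}(\mathcal C_n)$ has a Rayleigh limit law and that the normalized condition number has a Fr\'echet limit law of shape $2$. For rectangular circulant matrices, Onatski \cite{Ona} obtains the asymptotics of $\sigma_{\max}$.

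The work closest to ours is that of Onatski and Kargin \cite{OK}. They consider Gaussian entries and assume $(n-k)/n\to c\in(0,1]$. They prove that $\sigma_{\min}(\A)\leq\sqrt n\exp(-c'(\log n)^{1/3})$ with probability tending to one, for some $c'>0$, and they give polynomial lower bounds which depend on $c$. For $c\geq1/2$, and in particular for $k=o(n)$, their lower bound is the one that follows from \eqref{chain}.

We determine the limit law of $\sigma_{\min}(\A)$ when $k=n^{\alpha+o(1)}$ and $\alpha\in(0,1)$ avoids the sequence $5/6,\,14/15,\,27/28,\ldots$. Up to logarithms, the chain first grows like $k^{3/10}$. At $k=n^{5/6}$ it switches to $k^{5/6}n^{-4/9}$, and it changes its rate again at each further point of the sequence.

The reason lies in the eigenvalues of $\mathcal C_n$, indexed by frequency. In the square case, a single small eigenvalue decides $\sigma_{\min}$. In the $r$-th phase, $\sigma_{\min}(\A)$ is decided by a group of $r+1$ small eigenvalues. Of these, $r$ sit at frequencies within a bounded distance of each other, and the last one sits at a polynomially large distance from them. All the other nearby eigenvalues act through their harmonic mean, which produces the logarithmic factor in the normalization.

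Several of our tools come from earlier work. Onatski and Kargin \cite{OK} write $\sigma_{\min}^2$ as a weighted average of the periodogram and exploit stretches where the periodogram is small. The comparison of periodogram ordinates with exponential variables by smoothing follows Davis and Mikosch \cite{DM}; see also \cite{BM}. The deterministic estimates are related to Vandermonde matrices with clustered nodes, a subject which goes back to Slepian \cite{Sle}. From that subject we take the use of interpolating trigonometric polynomials for lower bounds, as in Li and Liao \cite{LL}, and the use of divided differences, as in Batenkov, Diederichs, Goldman and Yomdin \cite{BDGY}. In our problem the nodes are not given in advance, and each frequency carries a random weight. The main new step is a greedy selection of interpolation nodes, whose first moment can be summed without loss. It identifies the groups of frequencies that matter.

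Section \ref{sec:main} contains the statements. Section \ref{sec:fourier} passes to Fourier coordinates. In Section \ref{sec:greedy} we identify the relevant groups of frequencies, and in Section \ref{sec:local} we compute the contribution of one group. The limit law for $\sigma_{\min}$ is proved in Section \ref{sec:proof}, and its consequences in Section \ref{sec:cond}. Two auxiliary lemmas are proved in Appendices \ref{app:ball} and \ref{app:test}.

\section{Main results}\label{sec:main}

Let $\xi_0,\xi_1,\ldots$ be i.i.d.\ real random variables such that
\begin{equation}\label{L}\tag{L}
\E\xi_0=0,\qquad\E\xi_0^2=1,\qquad\E|\xi_0|^{2+\delta}<\infty\quad\text{for some }\delta\in(0,1].
\end{equation}
No density is required, so random signs are allowed. We set $\mathcal C_n:=(\xi_{(b-a)\bmod n})_{0\leq a,b<n}$ and obtain $\A$ by deleting the last $k$ columns. Deleting any other $k$ cyclically consecutive columns gives the same singular values.

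\subsection{Minimum singular value}
For an integer $r\geq1$, define
\[
\alpha_r:=1-\frac1{r(2r-1)},\qquad\beta_r:=\frac{(2\pi)^{2r}(r!)^2}{(2r)!\,(2r+1)!}.
\]
For a finite set $Y\subset\Z$ and $j\in Y$, write
\[
\Delta(Y):=\prod_{\substack{i,i'\in Y\\ i<i'}}(i'-i),\qquad\gamma_j(Y):=\prod_{i\in Y\setminus\{j\}}(j-i)^{-2},\qquad\gamma(Y):=\sum_{j\in Y}\gamma_j(Y).
\]
Put $Z_1:=2^{3/2}$ and, for $r\geq2$,
\[
Z_r:=\sum_{|Y|=r,\ \min Y=0}\Delta(Y)^4\,\gamma(Y)^{2r+1/2}.
\]
We check in Section \ref{sec:proof} that this series converges. Finally, let
\[
\theta_r:=\frac{\Gamma(r-1/2)}{2\,\Gamma(2r+3/2)}\,\beta_r^{1/2-r}Z_r.
\]

\begin{theorem}[Rectangular circulant: Minimum singular value]\label{thm:min}
Assume \eqref{L}. Let $r\geq1$, and let $k=k(n)$ satisfy $\log k/\log n\to\alpha\in(\alpha_r,\alpha_{r+1})$. Define
\[
s_n:=\left(\frac{k^{2r^2-1/2}}{n^{2r(r-1)}\,(\log(n/k))^{r-1/2}}\right)^{1/(4r+1)}.
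\]
Then, for every $x>0$,
\[
\lim_{n\to\infty}\Prob{\sigma_{\min}(\A)>x\,s_n}=\exp\left(-\theta_r\,x^{4r+1}\right).
\]
\end{theorem}

\begin{remark}
For $0<\alpha<5/6$, the theorem reads
\[
\Prob{\sigma_{\min}(\A)>\frac{x\,k^{3/10}}{(\log(n/k))^{1/10}}}\longrightarrow\exp\left(-\frac{8\sqrt6}{15\pi}\,x^5\right).
\]
For $5/6<\alpha<14/15$, we have $Z_2=2^{9/2}\zeta(5)$, and it reads
\[
\Prob{\sigma_{\min}(\A)>\frac{x\,k^{5/6}}{n^{4/9}(\log(n/k))^{1/6}}}\longrightarrow\exp\left(-\frac{128\sqrt{10}\,\zeta(5)}{7\pi^6}\,x^9\right).
\]
\end{remark}

\subsection{Growth exponent}
Let $\psi$ be the continuous function on $[0,1]$ which is affine on each interval $[\alpha_r,\alpha_{r+1}]$ and satisfies
\[
\psi(\alpha_r)=\frac12-\frac1{2r},\qquad\psi(1)=\frac12.
\]

\begin{theorem}[Rectangular circulant: Growth exponent]\label{thm:exp}
Assume \eqref{L}. If $k<n$ and $\log k/\log n\to\alpha\in(0,1]$, then
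\[
\frac{\log\sigma_{\min}(\A)}{\log n}\longrightarrow\psi(\alpha)\qquad\text{in probability.}
\]
\end{theorem}

The case $\alpha=1$ gives $\sigma_{\min}(\A)=n^{1/2+o(1)}$ whenever a fixed positive proportion of the columns is deleted. This improves the polynomial lower bounds of \cite{OK} for $c<1$. Together with \eqref{max} below, it gives $\kappa(\mathcal A_{2n,n})=n^{o(1)}$ in probability. The bound in \cite{Man} has order $n^{1/2+\rho}(\log n)^{1/2}$, with $0<\rho<1/4$.

\subsection{Condition number}

\begin{theorem}[Rectangular circulant: Condition number]\label{thm:cond}
Under the assumptions of Theorem \ref{thm:min}, for every $x>0$,
\[
\lim_{n\to\infty}\Prob{\kappa(\A)\leq x\,\frac{\sqrt{n\log n}}{s_n}}=\exp\left(-\theta_r\,x^{-(4r+1)}\right).
\]
\end{theorem}

We do not obtain limit laws at the points $\alpha_r$ or at $\alpha=1$, and we do not treat symmetric circulant matrices.

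\section{From singular values to the periodogram}\label{sec:fourier}

Let $\omega:=e^{2\pi\ii/n}$ and $G_n(z):=\sum_{b=0}^{n-1}\xi_bz^b$. The vectors $e_j:=n^{-1/2}(\omega^{jb})_b$, $j\in\Z/n\Z$, form an orthonormal basis, and $\mathcal C_ne_j=G_n(\omega^j)e_j$. The periodogram is
\[
w_j:=\frac1n|G_n(\omega^j)|^2=w_{-j}.
\]
Under \eqref{L}, $\max_{0<j<n/2}w_j-\log(n/2)$ converges in distribution to the Gumbel law \cite[Theorem 2.1]{DM}. The remaining ordinates, at $0$ and possibly $n/2$, have mean one. Hence
\begin{equation}\label{max}
\frac{\max_jw_j}{\log n}\longrightarrow1\qquad\text{in probability.}
\end{equation}

We may assume that the deleted columns are indexed, modulo $n$, by $I:=\Z\cap[-k/2,k/2)$. For $p\in\C^{\Z/n\Z}$, define
\[
\widehat p(b):=\sum_jp_j\omega^{jb},\qquad(\Pi p)_j:=\frac1n\sum_{b\in I}\widehat p(b)\,\omega^{-jb}.
\]
Then $\Pi$ is an orthogonal projection whose entries have modulus at most $k/n$. The vector $\sum_jp_je_j$ vanishes on $I$ exactly when $\Pi p=0$. Therefore
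\begin{equation}\label{var}
\lambda:=\frac1n\sigma_{\min}(\A)^2=\min\Big\{\sum_jw_j|p_j|^2:\ \|p\|_2=1,\ \Pi p=0\Big\}.
\end{equation}
Since $\A$ is real, some minimizer satisfies $p_{-j}=\overline{p_j}$.

\subsection{Scales}
Until the end of Section \ref{sec:proof}, and in the appendices, we assume the hypotheses of Theorem \ref{thm:min} and take $n$ large. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on all parameters that have been fixed. They never depend on $n$ or on the frequencies involved. Set
\[
H:=\frac nk,\qquad\ell:=\log H,\qquad L:=H\ell^3,
\]
and define $X$ and $t$ by
\[
X^{4r+1}:=\frac{H^{(r+1)(2r+1)}\ell^{r+1}}n,\qquad t:=\frac{X^2}{H^{2r+1}\ell}.
\]
Then $\ell\asymp\log n$ and $L=o(n)$. Substitution gives
\begin{equation}\label{ident}
nt^{r+1}X^{2r-1}=1,\qquad nt^{2r+1/2}H^{2r^2-1/2}\ell^{r-1/2}=1,\qquad nt=s_n^2.
\end{equation}
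Moreover,
\begin{equation}\label{gaps}
n^c\leq X\leq Hn^{-c},\qquad n^{-1+c}\leq t\leq tX^{2r-2}\leq\frac{n^{-c}}H.
\end{equation}
Indeed, the lower bound on $X$ follows from $\alpha<\alpha_{r+1}$. The upper bound follows from $\alpha>\alpha_r$, because $(X/H)^{4r+1}=H^{r(2r-1)}\ell^{r+1}/n$. For the other bounds, note that $nt=\ell^rH^{r(2r+1)}X^{1-4r}\geq(H/X)^{4r-1}$ and $tX^{2r-2}=(X/H)^{2r}/(H\ell)$.

\subsection{Two auxiliary lemmas}

\begin{lemma}[Small ball probabilities]\label{lem:ball}
Fix $\nu\geq1$. Uniformly over distinct integers $j_1,\ldots,j_\nu\in(0,n/2)$ and over $v_1,\ldots,v_\nu\in[t/\ell,1]$,
\[
\Prob{w_{j_i}\leq v_i\text{ for all }i}=\left(1+O(n^{-c})\right)\prod_{i=1}^\nu\left(1-e^{-v_i}\right).
\]
\end{lemma}

For arbitrary $v_i\geq0$, it follows that
\[
\Prob{w_{j_i}+t\leq v_i\text{ for all }i}\leq2\prod_i\min(1,v_i).
\]
Indeed, the event is empty if some $v_i<t$, and the conditions with $v_i>1$ can be dropped. Now $t/(w+t)=\int_0^1\one\{w+t\leq t/y\}\,dy$ and $\int_0^1\min(1,t/y)\,dy\leq Ct\ell$. So, for fixed $\nu,h\geq0$ and distinct $j_1,\ldots,j_{\nu+h}\in(0,n/2)$,
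\begin{equation}\label{mixed}
\E\left[\prod_{i=1}^\nu\one\{w_{j_i}+t\leq v_i\}\prod_{i=\nu+1}^{\nu+h}\frac t{w_{j_i}+t}\right]\leq C(t\ell)^h\prod_{i=1}^\nu v_i.
\end{equation}

\begin{lemma}[Band--limited test function]\label{lem:test}
For every $\varepsilon>0$ there is a Schwartz function $F$, independent of $n$, such that
\[
F(0)=1,\qquad\beta_r\int_\R|u^rF(u)|^2\,du\leq1+\varepsilon,
\]
and the following holds. If $\|p\|_2=1$, $\Pi p=0$, $j\in\Z$, and $P$ is a polynomial of degree at most $2r$ whose coefficients have modulus at most $n^{2r}$, then
\begin{equation}\label{orth}
\sum_{|a|\leq L}p_{j+a}\,P(a/H)F(a/H)=O(n^{-3}),
\end{equation}
uniformly in $p$, $j$ and $P$.
\end{lemma}

From now on, $\varepsilon\in(0,1/2)$ and the corresponding function $F$ are fixed.

\subsection{Clusters}
Let $\mathcal R:=\Z\cap(4L,n/2-4L)$.

\begin{definition}
Fix $D\geq1$. A $D$-cluster is a set of integers $J=Y\cup\{j^*\}$ which meets $\mathcal R$ and satisfies
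\[
|Y|=r,\qquad\max Y-\min Y\leq D,\qquad X/D\leq|j^*-\min Y|\leq DX.
\]
Its window is $W_J:=\{j\in\Z:|j-\min J|\leq L\}$. The cluster is active if
\[
w_j\leq Dt\ \text{ for all }j\in Y,\qquad w_{j^*}\leq DtX^{2r-2}.
\]
It is isolated if $w_j>1/(H\ell^4)$ for every $j\notin J$ with $|j-\min J|\leq3L$.
\end{definition}

For $r\geq2$ the decomposition $J=Y\cup\{j^*\}$ is unique. For $r=1$ a cluster is an unordered pair, and the definition is symmetric in its two points. All indices in the definition belong to $(0,n/2)$. There are $O(nX)$ clusters, and each is active with probability $O(t^{r+1}X^{2r-2})$. By \eqref{ident},
\begin{equation}\label{few}
\E\,\#\{\text{active $D$-clusters}\}=O(1).
\end{equation}
By \eqref{gaps}, every point of an active cluster has $w_j<1/(H\ell^4)$. Hence two distinct clusters which are active and isolated have disjoint windows.

To each cluster we attach the number
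\begin{equation}\label{lamJ}
\lambda_J:=\frac{\sum_{j\in J}w_jc_j^2+\beta_r/(H\ell)}{\sum_{j\in J}c_j^2},\qquad\text{where }c_j:=\prod_{i\in J\setminus\{j\}}\frac H{j-i}.
\end{equation}
We will show that $\lambda$ is well approximated by the least $\lambda_J$ over active clusters. Note that $c_j^2\asymp H^{2r}X^{-2}$ for $j\in Y$, and $c_{j^*}^2\asymp(H/X)^{2r}$. Thus, for an active cluster,
\begin{equation}\label{size}
\sum_{j\in J}w_jc_j^2=O\left(\frac1{H\ell}\right).
\end{equation}

\section{The structure of critical frequencies}\label{sec:greedy}

Let $\mathcal Q:=\{a\in\Z:0<|a|\leq L\}$. For $S\subset\mathcal Q$, put
\[
f_S(a):=F(a/H)\prod_{a'\in S}\left(1-\frac a{a'}\right).
\]
This function equals $1$ at the origin and vanishes on $S$. Through \eqref{orth}, it bounds $p_j$ by the neighboring coordinates of $p$. The next definition singles out the frequencies at which all such bounds are weak.

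\begin{definition}
Fix $K\geq1$. A frequency $j\in\mathcal R$ is $K$-critical if $w_j\leq Kt$ and, for every $S\subset\mathcal Q$ with $|S|\leq2r-1$,
\begin{equation}\label{crit}
\sum_{a\in\mathcal Q}T_S(a)\geq\frac1K,\qquad\text{where }T_S(a):=\frac{t\,|f_S(a)|^2}{w_{j+a}+t}.
\end{equation}
\end{definition}

\begin{proposition}\label{pro:greedy}
For every $K\geq1$ there is $D$ such that, with probability at least $1-\varepsilon-o(1)$, every $K$-critical frequency belongs to an active $D$-cluster.
\end{proposition}

\begin{proof}
\emph{Step 1: a greedy selection.} Fix an integer $h\geq r$, to be chosen in Step 3. Let $j$ be critical, and start with $S_0:=\emptyset$. Suppose that $S_q=\{a_1,\ldots,a_q\}$ has been built. If $q<2r-1$ and some $a\in\mathcal Q$ has $T_{S_q}(a)>1/(2hK)$, take such an $a$ as $a_{q+1}$. Otherwise stop. The chosen points are distinct, since $T_S$ vanishes on $S$.

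Let $q$ now denote the final length. By construction,
\begin{equation}\label{steps}
w_j\leq Kt,\qquad w_{j+a_i}+t\leq2hKt\,|f_{S_{i-1}}(a_i)|^2\quad\text{for }1\leq i\leq q.
\end{equation}
Put $h_q:=h$ for $q<2r-1$, and $h_{2r-1}:=1$. Then
\begin{equation}\label{rest}
\sum_{\substack{a'_1,\ldots,a'_{h_q}\in\mathcal Q\setminus S_q\\ \text{distinct}}}\ \prod_{i=1}^{h_q}T_{S_q}(a'_i)\geq(2K)^{-h_q}.
\end{equation}
For $q=2r-1$ this follows from \eqref{crit}. For $q<2r-1$, every term in \eqref{crit} with $S=S_q$ is at most $1/(2hK)$. So that sum remains at least $1/(2K)$ after any $h$ terms are removed, and \eqref{rest} follows by summing over one variable at a time.

Call $(j,a_1,\ldots,a_q)$ a \emph{certificate} if $j\in\mathcal R$, $0\leq q\leq2r-1$, the $a_i\in\mathcal Q$ are distinct, and \eqref{steps} and \eqref{rest} hold. Every critical frequency has a certificate.

\smallskip
\emph{Step 2: the expected number of certificates.} For $a\in\mathcal Q$, let $z(a)\in[1,H]$ be the power of $2$ such that $z(a)\leq\max(1,H/|a|)<2z(a)$. Write $\langle a\rangle:=1+|a|/H$. Since $|a|\leq\langle a\rangle H/z(a)$ and $1/|a'|\leq2z(a')/H$, the rapid decay of $F$ gives, for $|S|\leq2r-1$,
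\begin{equation}\label{envelope}
|f_S(a)|\leq\frac C{\langle a\rangle}\prod_{a'\in S}\max\left(1,\frac{z(a')}{z(a)}\right).
\end{equation}
Also,
\begin{equation}\label{count}
\sum_{a:\,z(a)=z}\langle a\rangle^{-2}\leq\frac{CH}z.
\end{equation}

The \emph{profile} of a certificate is the decreasing rearrangement $z_1\geq\cdots\geq z_q$ of the numbers $z(a_i)$. Put
\[
\mu:=tH\ell\prod_{i=1}^qz_i^2.
\]
By \eqref{envelope}, $t\ell\sum_a|f_{S_q}(a)|^2\leq C\mu$. We apply \eqref{mixed} twice: once to \eqref{steps} alone, and once to \eqref{steps} together with Markov's inequality for \eqref{rest}. It follows that a given tuple is a certificate with probability at most
\[
Ct^{q+1}\min(1,\mu)^{h_q}\prod_{i=1}^q|f_{S_{i-1}}(a_i)|^2\leq Ct^{q+1}\min(1,\mu)^{h_q}\prod_{i=1}^q\langle a_i\rangle^{-2}\prod_{i<i'}\left(\frac{z_i}{z_{i'}}\right)^2.
\]
Now sum over $j$ and the $a_i$, using \eqref{count}. The expected number of certificates with a given profile is at most
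\begin{equation}\label{profile}
Cnt\,(tH)^q\min(1,\mu)^{h_q}\prod_{i=1}^qz_i^{2q+1-4i}.
\end{equation}

\smallskip
\emph{Step 3: summation over profiles.} If $q<r$, then $h_q=h$ and $\mu\leq tH^{2r-1}\ell=(X/H)^2\leq n^{-c}$. The other factors in \eqref{profile} are $O(n^{1+2r^2})$, and there are $O(\ell^r)$ profiles. We fix $h$ so large that these terms add up to $o(1)$.

Let $r\leq q\leq2r-1$. The definition of $\mu$ and the second identity in \eqref{ident} give
\[
nt\,(tH)^q\prod_{i=1}^qz_i^{2q+1-4i}=\ell^{r-q}\mu^{q+1/2-2r}\prod_{i<r}\left(\frac{z_i}H\right)^{4(r-i)}\prod_{i>r}z_i^{-4(i-r)}.
\]
Since $q\leq2r-1$ and $h_q\geq2r-q$, the quantity \eqref{profile} is at most
\begin{equation}\label{summable}
C\ell^{r-q}\min\left(\mu,\mu^{-1}\right)^{1/2}\prod_{i<r}\left(\frac{z_i}H\right)^4\prod_{i>r}z_i^{-4}.
\end{equation}
When all $z_i$ with $i\neq r$ are fixed, $\mu$ runs through part of a geometric progression of ratio $4$. Summing first over $z_r$ and then over the other variables, we find that the sum of \eqref{summable} over profiles is $O(\ell^{r-q})$. Thus the expected number of certificates with $q\neq r$ is $o(1)$.

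Let $B\geq1$. The same summation shows that the expected number of certificates with $q=r$ which violate
\begin{equation}\label{box}
B^{-1}\leq\mu\leq B,\qquad z_i\geq H/B\quad\text{for all }i<r
\end{equation}
is at most $CB^{-1/2}$, with $C$ independent of $B$. We fix $B$ so that this is at most $\varepsilon$.

\smallskip
\emph{Step 4: the remaining certificates.} Suppose that $q=r$ and \eqref{box} holds. Then $z_r^2\asymp(tH^{2r-1}\ell)^{-1}=(H/X)^2$. Hence one of the points $a_i$ has modulus of order $X$, and the other $r-1$ are bounded. By \eqref{steps} and \eqref{envelope}, $w_{j+a_i}=O(t)$ at the bounded points, and $w_{j+a_i}=O(tX^{2r-2})$ at the distant point. So $\{j,j+a_1,\ldots,j+a_r\}$ is an active $D$-cluster, for some $D$ independent of $n$.
\end{proof}

\section{The contribution of one cluster}\label{sec:local}

\begin{proposition}\label{pro:local}
Fix $D$. Conditionally on a $D$-cluster $J$ being active, the following statements hold with probability $1-o(1)$, uniformly in $J$.
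\begin{itemize}
\item[(a)] The cluster $J$ is isolated.
\item[(b)] Every $p$ with $\|p\|_2=1$ and $\Pi p=0$ satisfies
\[
\lambda_J\sum_{j\in J}|p_j|^2\leq(1+2\varepsilon)\sum_{j\in W_J}w_j|p_j|^2+n^{-2}.
\]
\item[(c)] If $\max_jw_j\leq2\log n$, then $\lambda\leq(1+\varepsilon)\lambda_J$.
\end{itemize}
\end{proposition}

\begin{proof}
All probabilities and expectations in this proof are conditional on $J$ being active. Dividing two instances of Lemma \ref{lem:ball}, we see that the lemma remains true for indices outside $J$. In particular, $J$ fails to be isolated with probability $O(L/(H\ell^4))=O(1/\ell)$. This proves (a).

Write $W:=W_J\setminus J$ and $u_j:=(j-\min J)/H$. For $j\in J$ we have $u_j=O(X/H)=o(1)$.

\smallskip
\emph{Averaging over the window.} Let $M:=H/\ell^3$. For $j\in W$, define
\[
m_j:=\int_1^M\one\{w_j\leq1/y\}\,dy,\qquad\overline m:=\int_1^M\left(1-e^{-1/y}\right)dy,\qquad\eta_j:=\frac{m_j}{\overline m}-1.
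\]
Then $w_jm_j\leq1$ and $\overline m=(1+o(1))\ell$. Lemma \ref{lem:ball} gives
\[
\E m_j=(1+O(n^{-c}))\overline m,\qquad\E m_im_j=(1+O(n^{-c}))\overline m^2\quad\text{for }i\neq j.
\]
It also gives $\E m_j^2=O(M)$, because $m_j^2=2\int_1^M(y-1)\one\{w_j\leq1/y\}\,dy$. Therefore
\begin{equation}\label{cov}
\E\eta_j^2\leq CH\ell^{-5},\qquad|\E\eta_i\eta_j|\leq Cn^{-c}\quad\text{for }i\neq j.
\end{equation}
Since $|W|=O(H\ell^3)$, any deterministic numbers $\phi_j=O(1/H)$ satisfy
\begin{equation}\label{lln}
\E\Big|\sum_{j\in W}\phi_j\eta_j\Big|^2=O(\ell^{-2}).
\end{equation}

If $J$ is isolated and $j\in W$, then
\[
\frac1{w_j}\leq1+m_j+\int_M^{H\ell^4}\one\{w_j\leq1/y\}\,dy.
\]
The last integral has expectation $O(\log\ell)=o(\ell)$. Combining this with \eqref{lln}, Markov's inequality and the convergence of Riemann sums, we obtain, with probability $1-o(1)$,
\begin{equation}\label{harm}
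\sum_{j\in W}\frac{|u_j^sF(u_j)|^2}{w_j}\leq H\ell\left(\int_\R|u^sF(u)|^2\,du+o(1)\right)\qquad\text{for }s=0,\ldots,r.
\end{equation}

\smallskip
\emph{Proof of \textup{(b)}.} Assume (a) and \eqref{harm}. Given $p$, set
\[
\mathcal E:=\sum_{i\in W}w_i|p_i|^2,\qquad\tau:=\sqrt{H\ell\,\mathcal E}+n^{-2},\qquad R_s:=-\sum_{i\in W}p_iu_i^sF(u_i).
\]
The Cauchy--Schwarz inequality and \eqref{harm} give $R_s=O(\tau)$ for $s\leq r$, and
\begin{equation}\label{Rr}
\frac{\beta_r}{H\ell}|R_r|^2\leq(1+\varepsilon+o(1))\,\mathcal E.
\end{equation}

For $j\in J$, apply \eqref{orth}, centered at $\min J$, to $P(u)=\prod_{i\in J\setminus\{j\}}(u-u_i)$. This polynomial is monic of degree $r$, and its other coefficients are $o(1)$. It equals $1/c_j$ at $u_j$ and vanishes at the other nodes of $J$. Hence $p_jF(u_j)/c_j=R_r+o(\tau)$. As $F(u_j)=1+o(1)$, we get
\[
|p_j|^2=c_j^2\left(|R_r|^2+o(\tau^2)\right)\qquad\text{for }j\in J,
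\]
uniformly in $p$. By \eqref{lamJ}, \eqref{size} and \eqref{Rr},
\[
\lambda_J\sum_{j\in J}|p_j|^2-\sum_{j\in J}w_j|p_j|^2=\frac{\beta_r|R_r|^2+o(\tau^2)}{H\ell}\leq(1+2\varepsilon)\mathcal E+n^{-2}.
\]
This implies (b).

\smallskip
\emph{Proof of \textup{(c)}.} We construct a test vector for \eqref{var}. Let $P_r$ be the monic Legendre polynomial of degree $r$ on $[-1/2,1/2]$. Its squared norm is $(r!)^4/((2r)!(2r+1)!)$. So $Q(v):=(2\pi\ii)^rP_r(v)/r!$ satisfies
\[
\int_{-1/2}^{1/2}|Q(v)|^2\,dv=\beta_r.
\]
Write $Q(v)=\sum_{s=0}^rA_s(2\pi\ii v)^s/s!$, where $A_r=1$. Enumerate $J=\{j_0,\ldots,j_r\}$, and let $d$ be the deterministic vector supported on $J$ such that
\[
\sum_{j\in J}d_j\phi(u_j)=\sum_{s=0}^rA_s\,\phi[u_{j_0},\ldots,u_{j_s}]
\]
for every function $\phi$. Here the brackets denote divided differences. For $j\in\{j_0,\ldots,j_s\}$, the coefficient of $\phi(u_j)$ in the divided difference of order $s$ is $c_j\prod_{i>s}(u_j-u_{j_i})$. Therefore
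\begin{equation}\label{dc}
d_j=(1+o(1))\,c_j\qquad\text{for }j\in J.
\end{equation}

Let $\Psi(v):=\sum_jd_je^{2\pi\ii u_jv}$. By the Hermite--Genocchi formula, a divided difference of order $s$ is an average of $\phi^{(s)}/s!$ over the convex hull of the nodes. Hence $\Psi=Q+o(1)$ and $\Psi'=O(1)$, uniformly on $[-1/2,1/2]$. The vector $g:=\Pi d$ has coordinates
\[
g_{\min J+a}=\frac1n\sum_{b\in I}\Psi(b/k)\,\omega^{-ab}.
\]
Parseval's identity and summation by parts give
\begin{equation}\label{g}
\|g\|_2^2=\frac{\beta_r+o(1)}H,\qquad|g_{\min J+a}|\leq\frac C{\max(H,|a|)}\quad\text{for }|a|\leq n/2.
\end{equation}

The vector $d-g$ satisfies the constraint in \eqref{var}. We gain a factor $\ell$ by moving the correction $g$ towards the frequencies where $w_j$ is small. Let $\widetilde g_j:=g_jm_j/\overline m$ for $j\in W$, and $\widetilde g_j:=0$ otherwise. Use $w_jm_j\leq1$, and apply \eqref{lln} with $\phi_j=H|g_j|^2$. With probability $1-o(1)$,
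\begin{equation}\label{energy}
\sum_jw_j|\widetilde g_j|^2\leq\frac1{\overline m}\sum_{j\in W}|g_j|^2(1+\eta_j)\leq\frac{\beta_r+o(1)}{H\ell}.
\end{equation}

Next, $g-\widetilde g$ equals $-g_j\eta_j$ on $W$ and $g_j$ outside $W$. The entries of $\Pi$ have modulus at most $1/H$, so \eqref{cov} and \eqref{g} yield
\[
\E\|\Pi(g-\widetilde g)\|_2^2\leq2\sum_{j\notin W}|g_j|^2+\frac2H\sum_{i,j\in W}|g_ig_j|\,|\E\eta_i\eta_j|=O\left(\frac1{H\ell^3}\right).
\]
Thus, with probability $1-o(1)$,
\begin{equation}\label{error}
\|\Pi(g-\widetilde g)\|_2^2\leq\frac1{H\ell^{5/2}}.
\end{equation}

Finally, set $p:=d-\widetilde g-\Pi(g-\widetilde g)$, so that $\Pi p=0$. The vectors $d$ and $\widetilde g$ have disjoint supports, and $\|d\|_2\to\infty$. Hence $\|p\|_2^2\geq(1-o(1))\sum_{j\in J}c_j^2$. If $\max_jw_j\leq2\log n$, then \eqref{error} gives $\sum_jw_j|(\Pi(g-\widetilde g))_j|^2=o(1/(H\ell))$. By \eqref{dc}, \eqref{energy} and the triangle inequality,
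\[
\sum_jw_j|p_j|^2\leq(1+o(1))\left(\sum_{j\in J}w_jc_j^2+\frac{\beta_r}{H\ell}\right).
\]
Now \eqref{var} gives $\lambda\leq(1+o(1))\lambda_J$.
\end{proof}

\begin{remark}\label{rem:all}
By \eqref{few}, the expected number of active $D$-clusters for which \textup{(a)}, \textup{(b)} or \textup{(c)} fails is $o(1)$. So, with probability $1-o(1)$, these statements hold for all active $D$-clusters at once. In that case the windows of the active clusters are pairwise disjoint.
\end{remark}

\section{Proof of Theorem \ref{thm:min}}\label{sec:proof}

Let $N_D(x)$ be the number of active and isolated $D$-clusters with $\lambda_J\leq xt$.

\begin{lemma}[Poisson limit]\label{lem:poisson}
For fixed $D>1$ and $x>0$, the variable $N_D(x)$ converges in distribution to a Poisson variable. Its mean $\Lambda_D(x)$ increases to $\theta_rx^{2r+1/2}<\infty$ as $D\to\infty$.
\end{lemma}

\begin{proof}
For a cluster $J=Y\cup\{j^*\}$, write
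\[
|j^*-\min Y|=\rho X,\qquad w_j=ty_j\ \text{ for }j\in Y,\qquad w_{j^*}=tX^{2r-2}y_*.
\]
The cluster is active exactly when $y\in[0,D]^{r+1}$. Since $H^{2r+1}\ell t=X^2$, we have
\[
H\ell t\,c_j^2=\rho^{-2}\gamma_j(Y)+o(1)\ \text{ for }j\in Y,\qquad H\ell t\,c_{j^*}^2=X^{2-2r}\left(\rho^{-2r}+o(1)\right).
\]
Put $\gamma^*(Y):=\gamma(Y)$ if $r\geq2$, and $\gamma^*(Y):=2$ if $r=1$. Uniformly over active clusters,
\begin{equation}\label{limitform}
\frac{\lambda_J}t=\frac{\sum_{j\in Y}\gamma_j(Y)y_j+\rho^{2-2r}y_*+\beta_r\rho^2}{\gamma^*(Y)}+o(1).
\end{equation}
Let $V_D(Y,\rho)$ be the volume of the set of $y\in[0,D]^{r+1}$ for which the fraction in \eqref{limitform} is at most $x$.

By Lemma \ref{lem:ball} and inclusion--exclusion, the probability that $y$ lies in a fixed box inside $[0,D]^{r+1}$, divided by $t^{r+1}X^{2r-2}$, tends to the volume of the box. The coefficients in \eqref{limitform} are bounded above and away from zero. Approximating from inside and outside by unions of boxes of a fine grid, we get, uniformly in $J$,
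\begin{equation}\label{oneJ}
\Prob{J\text{ is active},\ \lambda_J\leq xt}=t^{r+1}X^{2r-2}\left(V_D(Y,\rho)+o(1)\right).
\end{equation}

Each shape of cluster has $(1+o(1))n/2$ translates. The point $j^*$ can lie on either side of $Y$, but for $r=1$ the two sides give the same pairs. Put $\iota_1:=1/2$ and $\iota_r:=1$ for $r\geq2$. By the first identity in \eqref{ident}, the sum of \eqref{oneJ} over all clusters tends to
\[
\Lambda_D(x):=\iota_r\sum_{\substack{|Y|=r,\ \min Y=0\\ \max Y\leq D}}\ \int_{1/D}^DV_D(Y,\rho)\,d\rho.
\]

Fix $h\geq1$. The $h$-th factorial moment of $N_D(x)$ is a sum over $h$-tuples of distinct clusters. Tuples with two overlapping clusters contribute zero, by isolation. For pairwise disjoint clusters, Lemma \ref{lem:ball} with $\nu=h(r+1)$ gives the product version of \eqref{oneJ}. The tuples in which two minima are within distance $4L$ form a fraction $O(L/n)$ of all tuples, so they are negligible. For every other tuple, given that all its clusters are active, isolation fails with probability $O(1/\ell)$. Hence the factorial moment tends to $\Lambda_D(x)^h$, which proves the Poisson limit.

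As $D\to\infty$, the volume $V_D(Y,\rho)$ increases to the volume of a simplex. Since $\prod_{j\in Y}\gamma_j(Y)=\Delta(Y)^{-4}$, this volume is
\[
\frac{\Delta(Y)^4\rho^{2r-2}}{(r+1)!}\left(x\gamma^*(Y)-\beta_r\rho^2\right)_+^{r+1}.
\]
Its integral over $\rho>0$ is a beta integral, equal to
\[
\frac{\Gamma(r-1/2)}{2\,\Gamma(2r+3/2)}\,\beta_r^{1/2-r}\Delta(Y)^4\left(x\gamma^*(Y)\right)^{2r+1/2}.
\]
By monotone convergence, $\Lambda_D(x)$ increases to $\theta_rx^{2r+1/2}$.

It remains to show that $Z_r<\infty$ for $r\geq2$. Choose $j\in Y$ which maximizes $\gamma_j(Y)$, and let $d_1\leq\cdots\leq d_{r-1}$ be its distances to the other points of $Y$. Then $\Delta(Y)\leq C\prod_id_i^{\,i}$ and $\gamma(Y)\leq r\prod_id_i^{-2}$. Therefore
\[
\Delta(Y)^4\gamma(Y)^{2r+1/2}\leq C\prod_{i=1}^{r-1}d_i^{4i-4r-1}\leq C\prod_{i=1}^{r-1}d_i^{-5}.
\]
Each list of distances comes from at most $2^{r-1}$ sets with $\min Y=0$, so the series converges.
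\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:min}.} Since $\sigma_{\min}(\A)^2/s_n^2=\lambda/t$, we must show that
\begin{equation}\label{goal}
\Prob{\lambda\leq xt}\longrightarrow1-\exp\left(-\theta_rx^{2r+1/2}\right)\qquad\text{for every }x>0.
\end{equation}

By \eqref{max}, Proposition \ref{pro:local}(c) and Remark \ref{rem:all},
\[
\Prob{\lambda\leq xt}\geq\Prob{N_D\left(\frac x{1+\varepsilon}\right)\geq1}-o(1).
\]
Apply Lemma \ref{lem:poisson}, and then let $D\to\infty$ and $\varepsilon\to0$. This gives the lower bound in \eqref{goal}.

For the upper bound, note that $Lt\leq n^{-c}$ by \eqref{gaps}. Fix an integer $\nu_0$ with $n(Lt)^{\nu_0}\to0$, and then fix $K\geq1$ such that
\begin{equation}\label{K}
\frac x{2K}+\frac{2\nu_0(x+1)}K\leq\frac\varepsilon4.
\end{equation}
Let $\mathcal B:=\{j\in\Z/n\Z:w_j\leq Kt\}$. With probability $1-o(1)$, the following two statements hold.
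\begin{itemize}
\item[(i)] $\mathcal B\subset\mathcal R\cup(-\mathcal R)$.
\item[(ii)] Every interval of length $2L$ contains at most $\nu_0$ points of $\mathcal B\cap\mathcal R$.
\end{itemize}
For (i), the frequencies $0$ and $n/2$ are handled by the Central Limit Theorem, since $t\to0$. The other excluded frequencies contribute $O(Lt)$ by Lemma \ref{lem:ball}. The same lemma shows that (ii) fails with probability $O(nt(Lt)^{\nu_0})$.

Take $D>1$ from Proposition \ref{pro:greedy}. With probability at least $1-\varepsilon-o(1)$, statements (i) and (ii) hold together with the conclusions of Proposition \ref{pro:greedy} and Remark \ref{rem:all}. We work on this event and suppose that $\lambda\leq xt$. Let $p$ be a minimizer in \eqref{var} with $p_{-j}=\overline{p_j}$. Then $\sum_{j\notin\mathcal B}|p_j|^2\leq x/K$, so (i) gives
\[
\sum_{j\in\mathcal B\cap\mathcal R}|p_j|^2\geq\frac12-\frac x{2K}.
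\]

Let $j\in\mathcal B\cap\mathcal R$ be non-critical, and choose $S$ for which \eqref{crit} fails. By \eqref{orth},
\[
p_j=-\sum_{a\in\mathcal Q}p_{j+a}f_S(a)+O(n^{-3}).
\]
The Cauchy--Schwarz inequality then gives
\[
|p_j|^2\leq\frac2{Kt}\sum_{a\in\mathcal Q}(w_{j+a}+t)|p_{j+a}|^2+n^{-2}.
\]
By (ii), the sum of $|p_j|^2$ over all such $j$ is at most $2\nu_0(x+1)/K+1/n$. By \eqref{K}, the sum of $|p_j|^2$ over the critical frequencies is therefore at least $(1-\varepsilon)/2$.

All critical frequencies belong to active $D$-clusters. The windows of these clusters are disjoint subsets of $(0,n/2)$, and $\sum_{0<j<n/2}w_j|p_j|^2\leq\lambda/2$. Summing Proposition \ref{pro:local}(b) over the active clusters, we obtain
\[
\frac{1-\varepsilon}2\min_{J\text{ active}}\lambda_J\leq\frac{1+2\varepsilon}2\,xt+\frac1n.
\]
Since $1/n=o(t)$, it follows that $N_D(x')\geq1$ for $x':=x(1+3\varepsilon)/(1-\varepsilon)$. By Lemma \ref{lem:poisson},
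\[
\limsup_{n\to\infty}\Prob{\lambda\leq xt}\leq\varepsilon+1-\exp\left(-\theta_r(x')^{2r+1/2}\right).
\]
Letting $\varepsilon\to0$ completes the proof of \eqref{goal}.\hfill$\Box$

\section{Growth exponent and condition number}\label{sec:cond}

\noindent{\bf Proof of Theorem \ref{thm:exp}.} For $\alpha\in(\alpha_r,\alpha_{r+1})$, Theorem \ref{thm:min} shows that $\log\sigma_{\min}(\A)/\log n$ converges in probability to
\[
\frac{(2r^2-1/2)\alpha-2r(r-1)}{4r+1}.
\]
This affine function equals $\frac12-\frac1{2r}$ at $\alpha_r$ and $\frac12-\frac1{2(r+1)}$ at $\alpha_{r+1}$, so it agrees with $\psi$.

Suppose that $\alpha=\alpha_r$ with $r\geq2$. By \eqref{chain}, we can compare $k$ with $\lfloor n^{\alpha'}\rfloor$ for values $\alpha'$ slightly below and slightly above $\alpha$. The continuity of $\psi$ gives the result. If $\alpha=1$, the comparison with values $\alpha'<1$ gives the lower bound. The upper bound follows from $\sigma_{\min}(\A)\leq\sigma_{\max}(\mathcal C_n)$ and \eqref{max}.\hfill$\Box$

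\medskip
\noindent{\bf Proof of Theorem \ref{thm:cond}.} Every coordinate of $\mathcal C_n^*e_j$ has modulus $\sqrt{w_j}$. Hence $\|\A^*e_j\|_2^2=(n-k)w_j$, and
\[
(n-k)\max_jw_j\leq\sigma_{\max}(\A)^2\leq n\max_jw_j.
\]
Since $k=o(n)$, \eqref{max} gives $\sigma_{\max}(\A)/\sqrt{n\log n}\to1$ in probability. The result follows from Theorem \ref{thm:min} and Slutsky's Theorem.\hfill$\Box$

\appendix

\section{Small ball probabilities}\label{app:ball}

\noindent{\bf Proof of Lemma \ref{lem:ball}.} Consider the vector
\[
V:=n^{-1/2}\left(G_n(\omega^{j_1}),\ldots,G_n(\omega^{j_\nu})\right)=n^{-1/2}\sum_{b=0}^{n-1}\xi_b\mathbf v_b\in\C^\nu=\R^{2\nu},
\]
where $\mathbf v_b:=(\omega^{j_ib})_{i\leq\nu}$. We have $|\mathbf v_b|=\sqrt\nu$. Since the $j_i$ are distinct and lie in $(0,n/2)$, the orthogonality of sines and cosines gives $\sum_b\langle y,\mathbf v_b\rangle^2=n|y|^2/2$ for every $y\in\R^{2\nu}$.

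By \eqref{L}, $\log\E e^{\ii u\xi_0}=-u^2/2+O(|u|^{2+\delta})$ near $u=0$. Thus, for a small $c_0>0$ and $|y|\leq c_0\sqrt n$,
\[
\E e^{\ii\langle y,V\rangle}=\exp\left(-\frac{|y|^2}4+O\left(n^{-\delta/2}|y|^{2+\delta}\right)\right),
\]
and the error in the exponent has modulus at most $|y|^2/8$. In this range,
\begin{equation}\label{cf}
\left|\E e^{\ii\langle y,V\rangle}-e^{-|y|^2/4}\right|\leq Cn^{-\delta/2}|y|^{2+\delta}e^{-|y|^2/8}.
\end{equation}

Let $U$ be independent of $V$, with a Schwartz density and a characteristic function supported in $\{|y|\leq c_0\}$. Such a density is obtained by normalizing the squared modulus of the Fourier transform of a smooth function with small support. By \eqref{cf} and Fourier inversion, $V+U/\sqrt n$ has density
\[
\pi^{-\nu}e^{-|z|^2}+O(n^{-\delta/2}),
\]
uniformly in $z\in\C^\nu$. So the probability that it lies in a centered polydisc with radii $\rho_i\leq2$ is $(1+O(n^{-\delta/2}))\prod_i(1-e^{-\rho_i^2})$.

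By \eqref{gaps}, there is $c_1>0$ such that $\sqrt{v_i}\geq n^{-1/2+2c_1}$ for all $i$. The event $|U|>n^{c_1}$ has probability $O(n^{-\nu-1})$, which is $O(n^{-1}\prod_iv_i)$. Outside this event, adding $U/\sqrt n$ changes $|V_i|$ by at most $n^{-c_1}\sqrt{v_i}$. Since $w_{j_i}=|V_i|^2$, the lemma follows by comparison with the two polydiscs of radii $(1\pm n^{-c_1})\sqrt{v_i}$.\hfill$\Box$

\section{A band--limited test function}\label{app:test}

\noindent{\bf Proof of Lemma \ref{lem:test}.} The function
\[
\phi_0(v):=\frac{(2r+1)!}{(r!)^2}\left(\frac14-v^2\right)_+^r
\]
is a probability density with $r$ weak derivatives in $L^2(\R)$. Integrating by parts $r$ times on $[-1/2,1/2]$ gives
\[
\int_\R|\phi_0^{(r)}(v)|^2\,dv=\frac{(2r)!\,(2r+1)!}{(r!)^2}=\frac{(2\pi)^{2r}}{\beta_r}.
\]

Compress $\phi_0$ slightly, keeping its integral equal to one. Then convolve it with the density of $\eta\sum_{m\geq1}m^{-3/2}U_m$, where the $U_m$ are independent and uniform on $[-1,1]$, and $\eta>0$ is small. Convolution with a probability density does not increase the $L^2$ norm of the $r$-th derivative. We can therefore obtain a probability density $\phi$, with compact support in $(-1/2,1/2)$, such that
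\[
\int_\R|\phi^{(r)}(v)|^2\,dv\leq(1+\varepsilon)\frac{(2\pi)^{2r}}{\beta_r}.
\]

Let $F(u):=\int\phi(v)e^{2\pi\ii uv}\,dv$. Then $F(0)=1$, and Plancherel's identity gives the required bound on $\int|u^rF|^2$. For large $|u|$, the characteristic functions of at least $c|u|^{2/3}$ of the uniform summands have modulus at most $1/2$ at $2\pi u$. Hence
\begin{equation}\label{decay}
|F(u)|\leq Ce^{-\sqrt{|u|}}.
\end{equation}
In particular, $\phi$ is smooth and $F$ is a Schwartz function.

Let $\Phi:=PF$. Its Fourier transform $\widehat\Phi(v):=\int\Phi(u)e^{-2\pi\ii uv}\,du$ is supported in $(-1/2,1/2)$. The Poisson summation formula gives
\[
\sum_{m\in\Z}\Phi\left(\frac{a+mn}H\right)=\frac1k\sum_{b\in I}\widehat\Phi(b/k)\,\omega^{ab}.
\]
Since $\widehat p$ vanishes on $I$, we obtain $\sum_{a\in\Z}p_{j+a}\Phi(a/H)=0$. By \eqref{decay}, the terms with $|a|>L=H\ell^3$ contribute at most $n^C\exp(-\ell^{3/2}/2)$. This is $O(n^{-3})$, because $\ell\asymp\log n$.\hfill$\Box$

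\end{document}
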